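\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\PoA}[2]{\mathrm{PoA}^{\mathrm{#1}}_{#2}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Efficiency Frontier between Average-Cost and Increasing-Block Pricing for Consumer Load Balancing in Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retailer that bills electricity in real time has to divide the cost of each time slot among its consumers. Agarwal and Cui showed that average-cost pricing and increasing-block pricing lead cost-minimizing consumers to the same loading pattern when all slots have the same cost and every consumer can use every slot. In this paper we ask what any pricing scheme can guarantee when these symmetries are lost. Costs are polynomials of degree at most $p$ with non-negative coefficients. We consider all schemes that recover each slot's cost exactly through non-negative payments, are anonymous, ignore idle consumers, do not depend on units, and make each payment convex in the payer's demand. A scheme has three prices of anarchy: for unequal slots, for consumers restricted to subsets of the slots, and for both together. We determine their exact Pareto frontier in large markets, where the number of consumers of each type tends to infinity. The whole frontier is attained by convex combinations of average-cost and increasing-block pricing. One endpoint needs no large-market assumption. Any such scheme whose equilibria are always optimal for unrestricted consumers has price of anarchy at least $p^p$ for restricted consumers on identical slots, and increasing-block pricing attains both values.
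\end{abstract}

\section{Introduction}
\label{sec:intro}

Real-time pricing is meant to move deferrable load to the hours in which it is cheapest to serve. Charging the marginal cost of generation would give consumers the right signal, but with convex costs it collects more than the retailer spends. A retailer that must break even in every time slot therefore needs a rule for dividing the cost of that slot, and each rule induces a noncooperative game among the consumers.

Agarwal and Cui \cite{AC} studied this game under two rules. Average-cost pricing charges everybody the same unit price. Their increasing-block pricing charges more for the later units of a consumer's demand, and it coincides with the serial rule of Moulin and Shenker \cite{MS}. For cost-minimizing consumers they found that both rules produce the same flat load. Their model has two symmetries: all slots have the same cost function, and all consumers can use all slots. In practice renewable generation breaks the first, and daily routines break the second. It is then natural to ask which rule survives the loss of which symmetry, and whether some third rule does better than both.

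Earlier comparisons of the two rules mostly concern one good with elastic demands. Moulin \cite{Moulin} bounded their worst-case surplus, and Egozcue \cite{Ego} recently settled Moulin's conjectures on the serial rule. Mosk-Aoyama and Roughgarden \cite{MR} analyzed convex combinations of the two rules in that model with quadratic cost. With several slots, average-cost pricing gives an atomic splittable flow game. Its price of anarchy was bounded in \cite{CCS}, determined in \cite{RS}, and refined for electricity billing in \cite{JBGO}. Optimization over all cost-sharing rules has been carried out for unsplittable demands \cite{FH,GKR}. A different trade-off, between the prices of anarchy and stability under taxes that need not balance the budget, is studied in \cite{CPM}. Finally, exact efficiency is possible if each consumer pays a fixed fraction of the whole day's cost \cite{MWJSL}, but such a bill is not computed slot by slot. To our knowledge, the trade-off between the two asymmetries has not been considered.

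In this paper we determine that trade-off for costs of degree at most $p$ with non-negative coefficients. We compare all \emph{admissible} schemes, meaning slot-by-slot, budget-balanced schemes that satisfy the sign, anonymity, convexity and unit conditions of Definition~\ref{def:adm}. For every admissible scheme there is a number $\kappa\in[1,p]$ such that its prices of anarchy with unequal slots, with restricted consumers, and with both are at least
\[
F(\kappa),\qquad \kappa^p,\qquad R(\kappa),
\]
respectively. The functions $F$ and $R$ are explicit, and $F$ decreases to $F(p)=1$. In large markets all three bounds are attained at once by billing a fraction $(\kappa-1)/(p-1)$ of the cost by increasing blocks and the rest at average cost. Thus the two schemes of \cite{AC} are the opposite ends of the efficiency frontier, and their mixtures fill in the rest of it.

Some of these numbers are familiar from other models. The value $F(\kappa)$ is the price of anarchy of nonatomic routing with partly altruistic users \cite{CK}, and $F(1)=R(1)$ is Roughgarden's bound for selfish users \cite{Rough}. Ratios of the form $\kappa^p$ occur for approximate equilibria \cite{CKS}, and $p^p$ occurs for greedy online allocation \cite{GKP}. Our upper bounds use the variational-inequality method of \cite{CCS,RS}, and our lower bounds use trees of slots in the spirit of \cite{CFKKM,BV}. The main new step is Lemma~\ref{lem:profile}, which allows such a tree to be built for an arbitrary admissible scheme.

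Section~\ref{sec:model} describes the game, the schemes and the efficiency measures. Section~\ref{sec:upper} analyzes mixtures of the two schemes. Section~\ref{sec:lower} proves the matching bounds for all admissible schemes, and Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}

Fix a real number $p>1$. Let $\mathcal C_p$ be the set of nonzero finite sums
\[
C(X)=\sum_d a_dX^d,\qquad a_d\ge0,\quad 1\le d\le p,
\]
where the exponents need not be integers. The average cost is $A(X)=C(X)/X$, with $A(0)=C'(0)$. Note that $C'(0)\le A\le C'\le pA$.

\subsection{Noncooperative Load Balancing Game}

A \emph{market} has $N$ consumers and $T$ time slots, and slot $t$ has a cost function $C_t\in\mathcal C_p$. Consumer $i$ needs $\beta_i>0$ units of energy and is available in a nonempty set $W_i$ of slots, which need not be an interval. It chooses demands $x^i_t\ge0$ that vanish outside $W_i$ and sum to $\beta_i$. The load of slot $t$ is $X_t=\sum_ix^i_t$, and the total cost is $\sum_tC_t(X_t)$.

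Consumer $i$ pays $M^i_t$ in slot $t$ and minimizes its bill $\sum_tM^i_t$. A profile of demands is a \emph{Nash equilibrium} if no consumer can lower its bill by changing only its own demands. This is the zero-revenue game of \cite{AC}, without a capacity limit and with the two symmetries removed.

\subsection{Pricing Schemes}

A \emph{pricing scheme} assigns payments $M^i(C,\mathbf x)$ to every $C\in\mathcal C_p$ and every finite vector $\mathbf x=(x^1,\dots,x^N)$ of non-negative demands. We write $X=\sum_ix^i$. The scheme is applied to each slot separately.

\begin{defi}\label{def:adm}
A pricing scheme is \emph{admissible} if it satisfies the following conditions.
\begin{itemize}
\item[S1:] The payments are non-negative and sum to $C(X)$.
\item[S2:] Permuting the demands permutes the payments. A consumer with zero demand pays nothing, and deleting it does not change the other payments.
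\item[S3:] $M^i$ is convex in $x^i$.
\item[S4:] Units do not matter: $M^i(aC(\cdot/b),b\mathbf x)=aM^i(C,\mathbf x)$ for all $a,b>0$.
\end{itemize}
\end{defi}

Condition S3 is assumption G3 of \cite{AC}. We do not assume differentiability, continuity in the other demands, or linearity in $C$.

\begin{defi}
For $\theta\in[0,1]$, the \emph{$\theta$-blend} is the scheme
\begin{equation}\label{eq:blend}
M^i=(1-\theta)\,x^iA(X)+\theta\int_0^{x^i}C'\Big(\sum_j\min(s,x^j)\Big)\,ds .
\end{equation}
\end{defi}

The $0$-blend is average-cost pricing, and the $1$-blend is the increasing-block pricing of \cite{AC}.

\subsection{Efficiency Measures}

A market is \emph{flexible} if every $W_i$ contains all slots. It is \emph{uniform} if all slots have the same cost function. The markets of \cite{AC} are both flexible and uniform, while a \emph{general} market need not be either.

A market is \emph{$k$-fold} if every type $(\beta_i,W_i)$ that occurs in it is shared by at least $k$ consumers. Every market is $1$-fold, and large $k$ models a population of small households.

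For a given scheme, let $\PoA{flex}{k}$ be the supremum, over all $k$-fold flexible markets and all their Nash equilibria, of the equilibrium total cost divided by the minimum total cost. Define $\PoA{unif}{k}$ and $\PoA{gen}{k}$ in the same way. These prices of anarchy are non-increasing in $k$. We call their limits as $k\to\infty$ the \emph{large-market triple} of the scheme.

For $\kappa\in[1,p]$, define $F$ and $R$ by
\begin{align}
\frac1{F(\kappa)}&=\min_{0\le r\le1}\big[r^p+\kappa(1-r)\big]=\kappa-(p-1)(\kappa/p)^{p/(p-1)},\label{eq:F}\\
\frac1{R(\kappa)}&=\min_{0\le r\le1/\kappa}\big[r^p+1-\kappa r\big]=
\begin{cases}
1-(p-1)(\kappa/p)^{p/(p-1)},&\kappa^p\le p,\\
\kappa^{-p},&\kappa^p\ge p.
\end{cases}\label{eq:R}
\end{align}
Both functions are continuous. The derivative of $1/F$ is $1-(\kappa/p)^{1/(p-1)}$, so $F$ is strictly decreasing, with $F(p)=1$.

\section{Nash Equilibrium with Blended Pricing}
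\label{sec:upper}

Throughout this section the scheme is the $\theta$-blend, $k\ge1$ is fixed, and
\[
\kappa=1+\theta(p-1),\qquad \tau=\theta+\frac{1-\theta}{k},\qquad
K=1+\tau(p-1)=\kappa+\frac{p-\kappa}{k}.
\]

\begin{thm}\label{thm:upper}
The $\theta$-blend is admissible, and every market has a Nash equilibrium under it. Moreover,
\[
\PoA{flex}{k}\le F(\kappa),\qquad \PoA{unif}{k}\le K^p,\qquad \PoA{gen}{k}\le R(K).
\]
\end{thm}

The theorem follows from Lemmas~\ref{lem:basic}--\ref{lem:gen}. In a given slot, let $m^i=\partial M^i/\partial x^i$ be the marginal payment of consumer $i$, and let $P=\max_im^i$. For $\sigma\in[0,1]$ put $Q_\sigma=(1-\sigma)A+\sigma C'$, which is non-decreasing in $\sigma$.

\begin{lem}\label{lem:basic}
The $\theta$-blend is admissible and always has a Nash equilibrium. In every slot, $P$ is attained by a consumer with the largest demand, and
\begin{equation}\label{eq:basic}
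m^i\ge C'(0),\qquad \sum_ix^im^i\ge C(X),\qquad Q_\theta(X)\le P\le C'(X).
\end{equation}
\end{lem}

\begin{proof}
Let $q(s)=\sum_j\min(s,x^j)$. Its right derivative is the number of demands exceeding $s$. Hence the integrals in (\ref{eq:blend}) sum to $\int_0^\infty C'(q(s))q'(s)\,ds=C(X)$, and S1 follows. Conditions S2 and S4 are immediate.

For $s\le x^i$ the integrand in (\ref{eq:blend}) equals $C'(s+\sum_{j\ne i}\min(s,x^j))$. This is non-decreasing in $s$ and does not involve $x^i$, so the integral is convex in $x^i$ with derivative $C'(q(x^i))$. The second derivative of $x^iX^{d-1}$ in $x^i$ is $(d-1)X^{d-3}(2X+(d-2)x^i)\ge0$. Thus S3 holds. The strategy sets are compact and convex, and each bill is continuous in the profile and convex in the consumer's own strategy. Such a game has a Nash equilibrium \cite{Rosen}.

If $X=0$, every $m^i$ equals $C'(0)$ and (\ref{eq:basic}) is trivial. Otherwise $m^i=g(x^i)$, where
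\begin{equation}\label{eq:g}
g(s)=(1-\theta)\Big[A(X)+\frac sX\big(C'(X)-A(X)\big)\Big]+\theta C'(q(s)).
\end{equation}
The function $g$ is non-decreasing and at least $C'(0)$. If the largest demand is $zX$, then $q(zX)=X$, so
\begin{equation}\label{eq:P}
P=g(zX)=Q_{\theta+(1-\theta)z}(X).
\end{equation}
This gives the bounds on $P$. Finally, S2 and S3 give $x^im^i\ge M^i$, and we sum over $i$.
\end{proof}

By convexity, at a Nash equilibrium every consumer $i$ satisfies
\begin{equation}\label{eq:VI}
\sum_tm^i_t\,x^i_t\le\sum_tm^i_t\,y^i_t\quad\text{for each of its feasible demand vectors }(y^i_t)_t.
\end{equation}
Equivalently, it uses only those slots of $W_i$ in which $m^i_t$ is smallest.

\begin{lem}\label{lem:twins}
At a Nash equilibrium of a $k$-fold market, every slot satisfies $P\le Q_\tau(X)\le KA(X)$.
\end{lem}

\begin{proof}
The second inequality follows from $C'\le pA$. The first follows from (\ref{eq:basic}) if $\theta=1$, if $X=0$, or if $C$ is linear. In any other slot, $g$ is strictly increasing.

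Let $i$ and $j$ have the same type. Apply (\ref{eq:VI}) to each of them with the other's demands, and add:
\[
\sum_t(m^i_t-m^j_t)(x^i_t-x^j_t)\le0.
\]
Every term is non-negative by (\ref{eq:g}), so $x^i_t=x^j_t$ in every slot where $g$ is strictly increasing. In such a slot the largest demand occurs at least $k$ times, so $z\le1/k$ in (\ref{eq:P}).
\end{proof}

In the next three proofs, $(x^i_t)$ is a Nash equilibrium and $(y^i_t)$ is any feasible profile, with loads $Y_t$.

\subsection{Flexible Markets}

\begin{lem}\label{lem:flex}
In a flexible market, $\sum_tC_t(X_t)\le F(\kappa)\sum_tC_t(Y_t)$.
\end{lem}

\begin{proof}
Suppose that $X_t>0$, and let $i$ have the largest demand in slot $t$. Then $P_t=m^i_t\le m^i_{t'}\le P_{t'}$ for every slot $t'$. All load therefore lies in slots that minimize $P_t$, and $\sum_tP_t(X_t-Y_t)\le0$. It remains to show that in every slot
\begin{equation}\label{eq:flexslot}
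C(Y)+P(X-Y)\ge C(X)/F(\kappa).
\end{equation}
If $Y\ge X$, the left side is at least $C(X)$, because $P\le C'(X)$ and $C$ is convex.

Now let $Y=rX$ with $r<1$, and put $\kappa_d=1+\theta(d-1)$. Since $P\ge Q_\theta(X)$, the left side of (\ref{eq:flexslot}) is at least $\sum_da_dX^d[r^d+\kappa_d(1-r)]$. The minimum of the bracket over $r\in[0,1]$ is $1-\Delta_d$, where
\[
\Delta_d=\int_0^1\big(d\,s^{d-1}-\kappa_d\big)^+\,ds
=\int_0^1\Big(1-\big(1-(1-\theta)\alpha\big)v^{-\alpha}\Big)^+dv .
\]
Here we substituted $v=s^d$ and $\alpha=1-1/d$. For fixed $v$, the function $\ln(1-(1-\theta)\alpha)-\alpha\ln v$ is concave in $\alpha$ and vanishes at $\alpha=0$. Once it is negative, it decreases. Hence the last integrand is non-decreasing in $d$, and $1-\Delta_d\ge1-\Delta_p=1/F(\kappa)$. This proves (\ref{eq:flexslot}).
\end{proof}

\subsection{Uniform Markets}

\begin{lem}\label{lem:unif}
In a $k$-fold uniform market with cost function $C$,
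\[
\sum_tC(X_t)\le\sum_tC(KY_t)\le K^p\sum_tC(Y_t).
\]
\end{lem}

\begin{proof}
The second inequality holds term by term. The first is trivial for linear $C$, so assume that $C$ is not linear. Then $Q_\tau$ increases strictly from $C'(0)$ to infinity, and $\psi=C'\circ Q_\tau^{-1}$ is continuous and increasing on $[C'(0),\infty)$.

We claim that $\psi$ is convex. For $X>0$, its derivative at $Q_\tau(X)$ is $C''(X)/Q_\tau'(X)$. This is the mean of the numbers $d/(1+\tau(d-1))$ with weights proportional to $a_d(d-1)(1+\tau(d-1))X^d$. The derivative of the mean with respect to $\ln X$ is the covariance of these numbers with $d$. It is non-negative because the numbers are non-decreasing in $d$, which proves the claim.

A consumer uses only those of its slots that minimize $m^i_t$, and these also minimize $\psi(m^i_t)$. Using Lemma~\ref{lem:twins}, then this observation, and then Jensen's inequality with (\ref{eq:basic}), we obtain
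\begin{equation}\label{eq:chain}
\sum_tY_tC'(X_t)\ge\sum_{i,t}y^i_t\psi(m^i_t)\ge\sum_{i,t}x^i_t\psi(m^i_t)\ge\sum_tX_t\psi(A(X_t)).
\end{equation}

Next, $B=pA-C'=\sum_da_d(p-d)X^{d-1}$ is non-negative and non-decreasing, and $pQ_\tau=KC'+(1-\tau)B$. Let $\ell=Q_\tau^{-1}(A(X))$, so that $\ell\le X$. Then
\[
K\psi(A(X))=KC'(\ell)=C'(X)+B(X)-(1-\tau)B(\ell)\ge C'(X).
\]
With (\ref{eq:chain}) this gives $\sum_tC'(X_t)(KY_t-X_t)\ge0$. The lemma follows by convexity of $C$.
\end{proof}

\subsection{General Markets}

\begin{lem}\label{lem:gen}
In a $k$-fold market, $\sum_tC_t(X_t)\le R(K)\sum_tC_t(Y_t)$.
\end{lem}

\begin{proof}
Summing (\ref{eq:VI}) over $i$ and using (\ref{eq:basic}) gives $\sum_t(C_t(X_t)-P_tY_t)\le0$. Let
\[
r_0=\min\{1/K,\,(K/p)^{1/(p-1)}\},\qquad \eta=p\,r_0^{p-1}/K\in(0,1].
\]
It suffices to show that in every slot
\begin{equation}\label{eq:genslot}
C(Y)+\eta\big(C(X)-PY\big)\ge C(X)/R(K).
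\end{equation}
If $Y=rX$ with $r\le1$, then $C(Y)\ge r^pC(X)$, and $PY\le KrC(X)$ by Lemma~\ref{lem:twins}. The left side is thus at least $C(X)[r^p+\eta(1-Kr)]$. The bracket is convex in $r$ and is minimized at $r_0$. Since $\eta=1$ or $Kr_0=1$, its minimum is $r_0^p+1-Kr_0=1/R(K)$.

For $Y\ge X$ the left side of (\ref{eq:genslot}) is non-decreasing in $Y$, because $\eta P\le C'(X)$. So this case follows from the case $Y=X$.
\end{proof}

{\bf \noindent Remark:} Lemmas~\ref{lem:twins} and~\ref{lem:gen} use the strategy sets only through (\ref{eq:VI}). They therefore hold for arbitrary compact convex sets of non-negative demand vectors, each shared by at least $k$ consumers. This covers power limits and splittable routing over any network.

\section{Nash Equilibrium with Arbitrary Admissible Pricing}
\label{sec:lower}

We now show that no other admissible scheme does better.

\begin{thm}\label{thm:lower}
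For every admissible scheme there is a number $\kappa\in[1,p]$ such that, for all $k\ge1$,
\[
\PoA{flex}{k}\ge F(\kappa),\qquad \PoA{unif}{k}\ge \kappa^p,\qquad \PoA{gen}{k}\ge R(\kappa).
\]
\end{thm}

Fix an admissible scheme. Write $M^i(\mathbf x)$ for its payments under the cost $X^p$. By S4, $M^i(b\mathbf x)=b^pM^i(\mathbf x)$. For $x^i>0$, let $\mu^i(\mathbf x)$ be the left derivative of $M^i$ in $x^i$. It is a subgradient by S3, and it satisfies
\[
\mu^i(b\mathbf x)=b^{p-1}\mu^i(\mathbf x),\qquad x^i\mu^i\ge M^i\ge0 .
\]
By S2, equal demands have equal left derivatives.

\subsection{A Demand Vector with Low Marginal Payments}

The first step finds a demand vector at which the marginal payment, averaged over the load, barely exceeds the average cost. The reason is that a convex payment with bounded slope is nearly linear at most scales, so we spread the load evenly over many scales.

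\begin{lem}\label{lem:profile}
For every $k\ge1$ and $\varepsilon>0$ there is a vector $\mathbf u$ of positive demands with total $1$ such that, with $\mu^i=\mu^i(\mathbf u)$,
\begin{itemize}
\item[(a)] every value in $\mathbf u$ occurs at least $3k$ times and is at most $\varepsilon/(2k)$;
\item[(b)] $1\le\sum_iu^i\mu^i\le1+\varepsilon$;
\item[(c)] $\mu^*=\max_i\mu^i$ lies in $[1,2^p]$.
\end{itemize}
\end{lem}

\begin{proof}
Fix an integer $L\ge2^{p+2}/\varepsilon$, and let $n>2^L$. Draw $n$ independent demands, each equal to $2^j$ with probability $c2^{-j}$ for $j=0,\dots,L-1$, where $c$ is the normalizing constant. Their total $Z$ has mean $ncL$. Put
\[
\Gamma=\sum_i(x^i\mu^i-M^i)=\sum_ix^i\mu^i-Z^p\ge0 .
\]

Condition on all demands except $x^i$, and let $Z'\ge2^L$ be their total. Let $f(s)$ be the payment of consumer $i$ for demand $s$, and put $\varphi_j=f(2^j)/2^j\ge0$. Convexity gives $f(2^{j+1})\ge f(2^j)+2^jf'_-(2^j)$, that is,
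\[
f'_-(2^j)-\varphi_j\le2(\varphi_{j+1}-\varphi_j).
\]
The conditional mean of $x^i\mu^i-M^i$ is therefore
\[
c\sum_{j=0}^{L-1}\big(f'_-(2^j)-\varphi_j\big)\le2c\,\varphi_L\le2c\,\frac{f(Z')}{Z'}\le2^{p+1}c\,(Z')^{p-1}.
\]
Here we used that $f(s)/s$ is non-decreasing, and that $f(Z')\le(2Z')^p$ by S1. We have $Z'\le Z$. Also $\E[Z]\,\E[Z^{p-1}]\le\E[Z^p]$, since $Z$ and $Z^{p-1}$ increase together. Summing over $i$ gives
\[
\E[\Gamma]\le2^{p+1}cn\,\E[Z^{p-1}]\le\frac{2^{p+1}}{L}\,\E[Z^p]\le\frac\varepsilon2\,\E[Z^p].
\]

Let $\Omega$ be the event that each of the $L$ values is drawn at least $3k$ times. Its probability tends to $1$ as $n\to\infty$. Since $n\le Z\le2^Ln$, for large $n$ we have $\E[Z^p1_\Omega]\ge\E[Z^p]/2$, and hence $\E[\Gamma1_\Omega]\le\varepsilon\,\E[Z^p1_\Omega]$. So some outcome $\mathbf x$ in $\Omega$ has $\Gamma\le\varepsilon Z^p$.

The vector $\mathbf u=\mathbf x/Z$ satisfies (b) by homogeneity. Its entries are at most $2^L/n$, so it satisfies (a) for large $n$. Part (b) gives $\mu^*\ge1$. Finally, if consumer $i$ raises its demand from $u^i$ to $u^i+1$, its payment grows by at least $\mu^i$ and is then at most $2^p$. This proves (c).
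\end{proof}

Apply the lemma with $k=j$ and $\varepsilon=1/j$ for $j=1,2,\dots$, and let $\bar\kappa\in[1,2^p]$ be a limit point of the resulting values $\mu^*$. Conditions (a) and (b) become stronger as $k$ grows and $\varepsilon$ shrinks. Hence, for every $k$ and $\varepsilon$, we can choose $\mathbf u$ in the lemma so that in addition
\begin{equation}\label{eq:kappabar}
|\mu^*-\bar\kappa|\le\varepsilon .
\end{equation}
We prove Theorem~\ref{thm:lower} with $\kappa=\min(\bar\kappa,p)$. In the next two lemmas $k$ is fixed, and $\mathbf u$ satisfies (a)--(c) and (\ref{eq:kappabar}).

\subsection{Flexible Markets}

If $\kappa$ is small, no consumer faces the true marginal cost, and a congested slot attracts too much load.

\begin{lem}\label{lem:lowflex}
$\PoA{flex}{k}\ge F(\kappa)$.
\end{lem}

\begin{proof}
Take two slots with costs $X^p$ and $\mu^*X$, and let $\beta_i=u^i$ with both slots available. This market is flexible and $k$-fold. Place all demand in the first slot, at total cost $1$. A consumer that moves an amount $\delta$ saves at most $\mu^i\delta$. It is then alone in the second slot and pays $\mu^*\delta$ there. So the profile is a Nash equilibrium.

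Leaving only a fraction $r$ of each demand in the first slot costs $r^p+\mu^*(1-r)$. Let $\varepsilon\to0$. If $\bar\kappa\le p$, we minimize over $r$ and use (\ref{eq:F}). Otherwise $F(\kappa)=1$, and we take $r=1$.
\end{proof}

\subsection{Uniform and General Markets}

If $\kappa$ is large, consumers in the same slot face very different marginal payments. The next construction compounds this difference along a tree.

\begin{lem}\label{lem:lowtree}
$\PoA{unif}{k}\ge\kappa^p$ and $\PoA{gen}{k}\ge R(\kappa)$.
\end{lem}

\begin{proof}
Fix a depth $H\ge1$ and a number $r\in(0,1]$. We build a market together with a profile, in a uniform version and a general version. Call the coordinates of $\mathbf u$ \emph{positions}. Fix one value in $\mathbf u$ whose left derivative is $\mu^*$, and call its positions \emph{top} positions.

\emph{Construction.} A \emph{bundle} of width $w$ and height $h$ consists of $w$ slots with cost $X^p$. Each position of the bundle is held by one consumer, and the holder of position $i$ demands $hu^i$ in each of the $w$ slots. The bundle costs $wh^p$. We start with one bundle of height $1$ at level $0$.

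In every later bundle, at most $2k-1$ top positions will be held by consumers from the previous level. All other positions, including all positions at level $0$, go to new consumers. By (a), each value is held by at least $k$ new consumers. We can thus partition the new consumers of a bundle into \emph{teams} of between $k$ and $2k-1$ members, with equal values within each team.

Consider a team $G$ formed in a bundle of width $w$ and height $h$. Let $s_G$ be the sum of its values $u^i$, and let $\mu_G$ be their common left derivative. Its energy and its marginal payment in this bundle are
\[
e_G=wh\,s_G,\qquad \lambda_G=h^{p-1}\mu_G .
\]
The team receives \emph{extra slots} as follows.
\begin{itemize}
\item If $\lambda_G>0$ and the level is less than $H$, the extra slots form a new bundle on the next level. Its height $h'$ and width $w'$ are defined by
\begin{equation}\label{eq:child}
\mu^*(h')^{p-1}=\lambda_G,\qquad r\,w'h'=e_G .
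\end{equation}
The members of $G$ hold top positions in this bundle.
\item If $\lambda_G>0$ and the level is $H$, the uniform version gives no extra slot. The general version gives one empty slot with cost $\lambda_GX$.
\item If $\lambda_G=0$, the team receives $v$ empty slots with cost $X^p$, where $v$ is large.
\end{itemize}
A consumer is available in the bundle where its team was formed and in the team's extra slots. Its requirement $\beta_i$ is the total demand just assigned to it. Team members have the same type, so the market is $k$-fold.

\emph{Equilibrium.} For a member of $G$, the number $\lambda_G$ is a subgradient of its payment in every available slot. In the bundles this follows from homogeneity and (\ref{eq:child}). In an empty slot, a lone deviator with demand $s$ pays the whole cost, which is at least $\lambda_Gs$. A deviation keeps the consumer's total demand fixed, so it cannot lower the bill. Hence the profile is a Nash equilibrium.

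This argument works for any positive integer widths. The costs compared below are continuous and homogeneous of degree one in the widths and $v$. We may therefore treat these as real numbers, since multiplying them by a large constant and rounding changes the cost ratio arbitrarily little. We give the bundle at level $0$ width $1$.

\emph{Equilibrium cost.} Let $E_l$ be the total cost of the bundles at level $l$, so that $E_0=1$. By (\ref{eq:child}),
\[
w'(h')^p=wh^p\,\frac{s_G\mu_G}{r\mu^*}.
\]
In any bundle, the positions held from the previous level have total value at most $\varepsilon$, by (a). Hence (b) and (c) show that the teams formed in the bundle satisfy
\begin{equation}\label{eq:teams}
1-2^p\varepsilon\le\sum_Gs_G\mu_G\le1+\varepsilon .
\end{equation}
With $H$ and $r$ fixed, it follows that $E_l\to(\bar\kappa r)^{-l}$ as $\varepsilon\to0$, for $l=0,\dots,H$.

\emph{A cheaper profile.} Let every team that has extra slots remove its energy $e_G$ from the bundle where it was formed, and add it evenly to those slots. A team with $\lambda_G=0$ then causes the cost $e_G^pv^{1-p}$, and we take $v$ so large that these costs sum to at most $\varepsilon$.

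The bundle at level $0$ becomes empty. Consider a bundle of height $h$ at a level from $1$ to $H-1$. Only the team from the previous level remains in it. That team had at most $\varepsilon h$ in each slot, and it adds $rh$ by (\ref{eq:child}). So the bundle now costs at most $(r+\varepsilon)^p$ times its equilibrium cost.

In the uniform version, the loads at level $H$ grow by a factor of at most $1+r\le2$. Choose $r=1/\bar\kappa$ and let $\varepsilon\to0$. Every $E_l$ tends to $1$, so
\[
\PoA{unif}{k}\ge\frac{H+1}{(H-1)\bar\kappa^{-p}+2^p}.
\]
Letting $H\to\infty$ gives $\PoA{unif}{k}\ge\bar\kappa^p\ge\kappa^p$. If $\kappa^p\ge p$, this also proves the second claim, because then $R(\kappa)=\kappa^p$.

Suppose finally that $\kappa^p<p$, so that $\kappa=\bar\kappa$. Use the general version with $r=(\kappa/p)^{1/(p-1)}$, and put $\rho=\kappa r<1$. The factor $(r+\varepsilon)^p$ now applies at level $H$ as well. By (\ref{eq:teams}), the linear slots cost $\sum_G\lambda_Ge_G\le(1+\varepsilon)E_H$. Letting $\varepsilon\to0$, we obtain
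\[
\PoA{gen}{k}\ge\frac{\sum_{l=0}^H\rho^{-l}}{r^p\sum_{l=0}^H\rho^{-l}+\rho^{-H}}
=\Big(r^p+\frac1{1+\rho+\dots+\rho^H}\Big)^{-1}.
\]
As $H\to\infty$, this tends to $(r^p+1-\kappa r)^{-1}=R(\kappa)$.
\end{proof}

Lemmas~\ref{lem:lowflex} and~\ref{lem:lowtree} prove Theorem~\ref{thm:lower}.

\subsection{The Efficiency Frontier}

\begin{thm}\label{thm:frontier}
For costs in $\mathcal C_p$, the large-market triple of the $\theta$-blend is
\begin{equation}\label{eq:triple}
\big(F(\kappa),\ \kappa^p,\ R(\kappa)\big),\qquad \kappa=1+\theta(p-1).
\end{equation}
These triples form the Pareto frontier of the large-market triples of admissible schemes. That is, every admissible scheme is matched or beaten in all three coordinates by some blend, and no admissible scheme beats a blend in one coordinate without losing in another.
\end{thm}

\begin{proof}
Suppose that an admissible scheme has a triple that is at most (\ref{eq:triple}) in every coordinate. Let $\kappa'$ be its number from Theorem~\ref{thm:lower}. Then $F(\kappa')\le F(\kappa)$ and $(\kappa')^p\le\kappa^p$. Since $F$ is strictly decreasing, $\kappa'=\kappa$, and so the triple equals (\ref{eq:triple}).

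This applies to the $\theta$-blend itself by Theorem~\ref{thm:upper}, because $K\to\kappa$ as $k\to\infty$. Finally, Theorem~\ref{thm:lower} says that every admissible scheme has a triple at least as large as one of the triples (\ref{eq:triple}).
\end{proof}

At the increasing-block end of the frontier no limit is needed.

\begin{cor}\label{cor:end}
Fix any $k\ge1$. Every admissible scheme with $\PoA{flex}{k}=1$ has $\PoA{unif}{k}\ge p^p$. Increasing-block pricing has $\PoA{flex}{k}=1$ and $\PoA{unif}{k}=\PoA{gen}{k}=p^p$.
\end{cor}

\begin{proof}
In Theorem~\ref{thm:lower}, $F(\kappa)\le1$ forces $\kappa=p$. In Theorem~\ref{thm:upper}, $\theta=1$ gives $\kappa=K=p$ for every $k$.
\end{proof}

For illustration, the large-market triples for quadratic costs ($p=2$) are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
Weight $\theta$ on increasing blocks & $0$ & $1/4$ & $1/2$ & $3/4$ & $1$\\ \hline
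Flexible markets & $4/3$ & $64/55$ & $16/15$ & $64/63$ & $1$\\
Uniform markets & $1$ & $25/16$ & $9/4$ & $49/16$ & $4$\\
General markets & $4/3$ & $64/39$ & $9/4$ & $49/16$ & $4$
\end{tabular}
\end{center}

{\bf \noindent Remark:} The frontier is steep near increasing-block pricing. With quadratic costs, accepting a loss of $1/15$ in flexible markets lowers the large-market guarantee for restricted consumers from $4$ to $9/4$. No admissible scheme with that loss lowers it further.

\section{Conclusion}
\label{sec:conclusion}

We compared all admissible pricing schemes for the consumer load balancing game with costs in $\mathcal C_p$. Average-cost and increasing-block pricing agree in the symmetric model of \cite{AC}, but they rely on different symmetries. Increasing-block pricing stays optimal when the slots differ and consumers are unrestricted. Average-cost pricing stays optimal in the large-market limit when consumers are restricted and the slots are identical. No admissible scheme has both properties, and in large markets the blends of the two attain every Pareto-optimal compromise.

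These bounds concern the worst equilibrium over arbitrarily many slots and consumers, and two refinements remain open. For fixed $k$ and $\theta<1$, our upper bounds for restricted consumers have $\kappa+(p-\kappa)/k$ in place of $\kappa$, so we do not determine the rest of the frontier for fixed $k$. Also, with a suitable ordering of the slots, each availability set in Lemma~\ref{lem:lowtree} is a union of at most two intervals. We do not know whether the frontier is the same when every set must be a single interval.

\end{document}
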